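\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{bisection}{Bisection stepsize}
\newtheorem*{randomstep}{Random stepsize}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Optimal Frank--Wolfe rates for star-convex functions\\ with H\"older continuous gradient}
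\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a star-convex function with Lipschitz gradient, the Frank--Wolfe algorithm reduces the objective error and the duality gap to $\mathcal O(1/k)$ with $k$ linear minimizations. We determine the optimal dimension-free rates when the gradient is only $\nu$-H\"older continuous. Among methods that work in the convex hull of the oracle answers, they are $k^{-(1+3\nu)/4}$ for the objective error and $k^{-\nu(5+3\nu)/(4+4\nu)}$ for the duality gap. One algorithm attains both without knowing the H\"older exponent or constant. The lower bounds match with no logarithmic loss, and they hold for randomized methods with unlimited gradient evaluations. For $0<\nu<1$, both rates are faster than the classical Frank--Wolfe bound $k^{-\nu}$, and reducing the duality gap is polynomially harder for star-convex functions than for convex ones. For $\gamma$-quasar-convex functions we also obtain the sharp factor $\gamma^{-(1+\nu)}$ in the objective error.
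\end{abstract}

\section{Introduction}

The Frank--Wolfe algorithm \cite{FW} addresses the problem
\[
\min_{x\in\cC} f(x)
\]
when the compact convex set $\cC\subset\R^n$ is accessed through a linear optimization (LO) oracle. If $f$ is convex with Lipschitz gradient, then $k$ oracle calls reduce the objective error and the duality gap to $\mathcal O(1/k)$, and this order is optimal \cite{Jaggi,Lan}. D\'iaz Mill\'an, Ferreira and Ugon \cite[Theorem~5.5]{DFU} proved both bounds for star-convex functions with Lipschitz gradient. The bound $\mathcal O(1/(\gamma^2k))$ on the objective error was then obtained for the larger class of $\gamma$-quasar-convex functions \cite{MR,KS,NKS}.

Less is known if the gradient is only $\nu$-H\"older continuous. For convex $f$, the classical algorithm has the rate $k^{-\nu}$ \cite{Nes18,Ghadimi,ILH}, and Ouyang and Squires \cite{OS} improved the objective error to $k^{-(1+3\nu)/4}$ by conditional gradient sliding \cite{LZ}. Their proof uses convexity between iterates, which star-convexity does not supply. Among the accelerated methods for star-convex functions, those of \cite{HSS,NGGD,LLK} do not handle general constraints, and that of \cite{MR} needs projections and a Lipschitz gradient.

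In this paper we extend both parts of \cite[Theorem~5.5]{DFU} to every H\"older exponent, with the best possible rates. The table lists the rates after $k$ LO calls for $\nu\in(0,1]$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\hline
 & objective error & duality gap\\ \hline
star-convex, $\nu=1$ \cite{DFU} & $\mathcal O(k^{-1})$ & $\mathcal O(k^{-1})$\\
convex, classical algorithm \cite{Nes18,Ghadimi,ILH} & $\mathcal O(k^{-\nu})$ & $\mathcal O(k^{-\nu})$\\
convex, \cite{OS} and Proposition~\ref{pr:convex} & $\mathcal O(k^{-(1+3\nu)/4})$ & $\mathcal O(k^{-(1+3\nu)/4})$\\
star-convex, Theorems~\ref{th:upper} and~\ref{th:lower} & $\Theta(k^{-(1+3\nu)/4})$ & $\Theta(k^{-\nu(5+3\nu)/(4+4\nu)})$\\ \hline
\end{tabular}
\end{center}
Replacing convexity by star-convexity therefore costs nothing in the objective error. In the duality gap it costs a factor of order at least $k^{(1-\nu)/(4+4\nu)}$, so the agreement of the two rates in \cite{DFU} is special to $\nu=1$. The bound on the objective error includes $\nu=0$ and a class of nondifferentiable functions. Its dependence on $\gamma$ is also sharp; in particular, the known bound $\mathcal O(1/(\gamma^2k))$ for $\nu=1$ is optimal.

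Optimality refers to dimension-free bounds for methods that evaluate $f$ only in the convex hull of the starting point and the oracle answers. This class is natural here because, as in \cite{DFU}, star-convexity and the bound on the variation of the gradient are assumed only on $\cC$. The restriction matters: nonsmooth convex problems can be solved faster if $f$ may be queried outside $\cC$ \cite{TJNO}. See \cite{Zhao1,Zhao2} for convex H\"older problems when only the output must lie in the hull, and \cite{WGKT,Sinha,Aggarwal} for related online lower bounds, in which the loss changes between rounds.

Our algorithm combines sliding \cite{LZ,OS} with a search along a segment \cite{NGGD,HSS}, or with a random stepsize modelled on continuized acceleration \cite{Even,WW}. It adapts to the smoothness through a balance equation in the style of \cite{RKWAC}. An invariant (Lemma~\ref{le:feasible}) makes these devices compatible with constraints. The lower bound for the objective error builds on shifted maxima \cite{NY}, local smoothing \cite{GN}, sparsity on the simplex \cite{Jaggi,Lan}, and a separable nonconvex term as in \cite{HSS}. For the duality gap we need a zero-chain in the spirit of \cite{CDHS} whose H\"older constant does not grow with its length. We construct one on a binary tree (Lemma~\ref{le:chain}).

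Section~\ref{sec:prel} collects standard tools, and Section~\ref{sec:star} recalls star-convexity. Section~\ref{sec:problem} states the assumptions and the class of methods. The algorithm is analyzed in Section~\ref{sec:alg}, the lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

The norm $\|\cdot\|$ is Euclidean, $[m]=\{1,\dots,m\}$, and $a_+=\max\{a,0\}$. For $\nu\in[0,1]$, a map $G$ is \emph{$\nu$-H\"older with constant $H$} if $\|G(x)-G(y)\|\le H\|x-y\|^\nu$ whenever $x\ne y$. A map that is $L$-Lipschitz and bounded by $B$ is $\nu$-H\"older with constant $(2B)^{1-\nu}L^\nu$. If $\nabla f$ is $\nu$-H\"older with constant $H$ on a convex set, then integration along segments gives, on that set,
\begin{equation}\label{eq:descent}
|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le \frac{H}{1+\nu}\|y-x\|^{1+\nu}.
\end{equation}
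The following properties of the Moreau envelope are classical; see, e.g., \cite[Lemma~1]{TJNO}.

\begin{proposition}\label{pr:moreau}
Let $F:\R^n\to\R$ be convex and $G$-Lipschitz, let $\mu>0$, and put $M(x)=\min_y\{F(y)+\|y-x\|^2/(2\mu)\}$. The minimizer $y(x)$ is unique and $\|y(x)-x\|\le\mu G$. Moreover, $M$ is convex, $\nabla M(x)=(x-y(x))/\mu$ is $(1/\mu)$-Lipschitz, and $F-\mu G^2/2\le M\le F$.
\end{proposition}

The next lemma is the usual estimate for the duality gap \cite{Jaggi,LZ}.

\begin{lemma}\label{le:inner}
Let $\cC$ be compact and convex with $\diam(\cC)\le D$, let $q$ be quadratic with Hessian $\beta I$, $\beta>0$, and let $m\ge1$. With $2m$ LO calls, the Frank--Wolfe algorithm with stepsizes $\lambda_j=2/(j+2)$, started at any point of $\cC$, finds an iterate $z$ such that
\[
\max_{u\in\cC}\ip{\nabla q(z)}{z-u}\le 5\beta D^2/m.
\]
\end{lemma}
\begin{proof}
Let $a_j$ and $w_j$ be the error and the gap of the $j$th iterate. Then $a_j\le w_j$ and $a_{j+1}\le a_j-\lambda_jw_j+\beta D^2\lambda_j^2/2$. By induction, $a_j\le2\beta D^2/(j+2)$ for $j\ge1$. Over $m\le j<2m$ we have $\sum\lambda_j\ge2/3$ and $\sum\lambda_j^2/2\le1/m$. Summing the recursion over this range gives $\frac23\min_jw_j\le3\beta D^2/m$.
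\end{proof}

\section{Star-convex functions}\label{sec:star}

Following \cite{NP,DFU}, a function $f$ is \emph{star-convex} in a convex set $\cC$ if it attains its minimum $f^*$ on $\cC$ and every minimizer $x^*$ satisfies
\begin{equation}\label{eq:star}
f(\lambda x^*+(1-\lambda)x)\le\lambda f^*+(1-\lambda)f(x),\qquad x\in\cC,\ \lambda\in[0,1].
\end{equation}
We work with a more general notion from \cite{HMR,HSS}.

\begin{definition}
Let $\gamma\in(0,1]$. A differentiable function $f$ is \emph{$\gamma$-quasar-convex} in $\cC$ if some minimizer $x^*$ of $f$ on $\cC$ satisfies
\begin{equation}\label{eq:quasar}
\gamma\,(f(x)-f^*)\le\ip{\nabla f(x)}{x-x^*},\qquad x\in\cC.
\end{equation}
\end{definition}

\begin{example}
Let $0<\nu<1$ and let $a$ be a smooth positive function on the unit sphere. Put $f(x)=\|x\|^{1+\nu}a(x/\|x\|)$ and $f(0)=0$. This function is star-convex, being one of the homogeneous examples in \cite{DFU}, and it is not convex in general. Its gradient is $\nu$-H\"older but not Lipschitz near the minimizer, so the rates of \cite{DFU} do not apply.
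\end{example}

\begin{proposition}\label{pr:equiv}
For a differentiable function $f$ and a fixed minimizer $x^*$, condition \eqref{eq:star} is equivalent to \eqref{eq:quasar} with $\gamma=1$.
\end{proposition}
\begin{proof}
Each condition says that $t\mapsto (f(x^*+t(x-x^*))-f^*)/t$ is nondecreasing on $(0,1]$ for every $x\in\cC$.
\end{proof}

\section{The optimization problem}\label{sec:problem}

Let $\cC\subset\R^n$ be compact and convex, let $D>0$ satisfy $D\ge\diam(\cC)$, and let $f:\R^n\to\R$ be continuously differentiable. We minimize $f$ on $\cC$ under two assumptions:
\begin{itemize}
\item[\bf(A)] $\nabla f$ is $\nu$-H\"older on $\cC$ with constant $H>0$, where $\nu\in[0,1]$;
\item[\bf(B)] $f$ is $\gamma$-quasar-convex in $\cC$.
\end{itemize}
Every problem in \cite[Theorem~5.5]{DFU} satisfies them with $\nu=\gamma=1$. Throughout, we write
\[
Q:=HD^{1+\nu},\qquad \cE_k:=\min\Bigl\{1,\ \frac1{\gamma^{1+\nu}k^{(1+3\nu)/4}}\Bigr\}.
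\]
Given a direction $w$, the LO oracle returns a minimizer of $\ip w\cdot$ on $\cC$, chosen by a fixed Borel rule. As in \cite{DFU}, let
\[
p(x)\in\argmin_{u\in\cC}\ip{\nabla f(x)}{u},\qquad \omega(x):=\ip{\nabla f(x)}{p(x)-x}\le0 .
\]
The \emph{duality gap} is $|\omega(x)|$. By {\bf(B)}, it is at least $\gamma(f(x)-f^*)$.

\begin{definition}\label{de:type}
A \emph{Frank--Wolfe-type method} receives a point $v^0\in\cC$ and obtains answers $v^1,v^2,\dots$ from the LO oracle. Put $P_j=\conv\{v^0,\dots,v^j\}$. The direction of call $j$ is any measurable function of a random seed, of $v^0,\dots,v^{j-1}$, and of the restrictions of $f$ and $\nabla f$ to $P_{j-1}$. After $k$ calls the method returns a point of $P_k$. It may depend on $n,k,\nu,\gamma,H$ and $D$.
\end{definition}

There is no limit on the number of evaluations of $f$ and $\nabla f$. The class contains the classical algorithm with all the usual stepsizes, as well as its away-step, fully corrective and sliding variants.

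\section{A sliding Frank--Wolfe algorithm}\label{sec:alg}

The algorithm uses $\gamma$, which is $1$ for star-convex functions, and two arbitrary positive numbers $R$ and $L_0$. It does not use $\nu$, $H$ or $D$. By enlarging $D$ if necessary, we assume in the analysis that $R\le D$.

\medskip\hrule
\begin{algorithm}[Sliding Frank--Wolfe algorithm]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] \emph{Initialization:} Set $y^0=z^0=p(v^0)$, $\beta_0=L_0$ and $t=0$. Write $s_t:=1+\gamma t/3$.
\item[Step 1.] \emph{Compute the search point:} Choose $\tau_t\in[0,1]$ by one of the rules below, with $\tau_0=1$, and set
\[
x^t=z^t+\tau_t(y^t-z^t),\qquad g^t=\nabla f(x^t).
\]
\item[Step 2.] \emph{Call the oracle:} Obtain $z^{t+1}$ from Lemma~\ref{le:inner}, started at $z^t$, with
\[
q(z)=s_t^2\ip{g^t}{z}+\frac{\beta_t}2\|z-z^t\|^2,\qquad m=m_t:=\lceil s_t/\gamma\rceil .
\]
\item[Step 3.] \emph{Compute the iterate:} Set $y^{t+1}=x^t+(z^{t+1}-z^t)/s_t$, $d_t=\|z^{t+1}-z^t\|$, and
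\[
E_t=s_t^3\bigl(f(y^{t+1})-f(x^t)-\ip{g^t}{y^{t+1}-x^t}\bigr),\qquad
\beta_{t+1}=\beta_t+\frac{(E_t-\beta_td_t^2/2)_+}{R^2+d_t^2/2}.
\]
\item[Step 4.] \emph{Repeat:} Increase $t$ by one and return to {\bf Step 1}.
\end{description}
\end{algorithm}
\hrule\medskip

Put $\psi_t(\tau)=f(z^t+\tau(y^t-z^t))$. The role of $\tau_t$ is to control
\[
\xi_t:=(s_t-\gamma)\bigl(f(x^t)-f(y^t)\bigr)+\ip{g^t}{x^t-z^t}
=(s_t-\gamma)\bigl(\psi_t(\tau_t)-\psi_t(1)\bigr)+\tau_t\psi_t'(\tau_t).
\]
Note that $\xi_0=0$. For $t\ge1$ we consider two rules.

\begin{bisection}
If $\psi_t(0)\le\psi_t(1)$, take $\tau_t=0$. Otherwise start with $[a,b]=[0,1]$. While $\psi_t'(b)>\gamma\beta_tR^2/s_t^3$, let $c=(a+b)/2$; replace $b$ by $c$ if $\psi_t(c)\le\psi_t(b)$, and replace $a$ by $c$ otherwise. At termination take $\tau_t=b$.
\end{bisection}

\begin{randomstep}
Take $\tau_t=U_t^{1/(s_t-\gamma)}$, where the $U_t$ are independent and uniform on $[0,1]$.
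\end{randomstep}

The update in Step~3 has a negative coefficient, so its feasibility needs a proof.

\begin{lemma}\label{le:feasible}
Algorithm~\ref{alg} is a Frank--Wolfe-type method. In particular, its iterates lie in $\cC$.
\end{lemma}
\begin{proof}
Let $\theta_t=1/s_t$, and let $K_t$ be the hull of $v^0$ and the answers obtained before iteration $t$. Clearly $z^t\in K_t$. We claim that
\[
y^t\in(1-\theta_t)K_t+\theta_tz^t\subset K_t .
\]
This holds for $t=0$. If it holds for $t$, the convex set $(1-\theta_t)K_t+\theta_tz^t$ contains $y^t$ and $z^t$, and hence the whole segment searched in Step~1. Therefore
\[
y^{t+1}\in(1-\theta_t)K_t+\theta_tz^{t+1}\subset(1-\theta_{t+1})K_{t+1}+\theta_{t+1}z^{t+1},
\]
because $\theta_{t+1}\le\theta_t$ and $z^{t+1}\in K_{t+1}\supset K_t$.
\end{proof}

\begin{lemma}\label{le:step}
The bisection terminates and gives $\xi_t\le\gamma\beta_tR^2/s_t^3$. If $\nu>0$, it needs at most $\lceil\nu^{-1}(\log_2(Qs_t^3/(\gamma L_0R^2)))_+\rceil$ halvings. The random stepsize gives $\mathbb E\,\xi_t=0$.
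\end{lemma}
\begin{proof}
The bisection preserves $\psi_t(a)>\psi_t(b)$ and $\psi_t(b)\le\psi_t(1)$, so $\psi_t'$ is negative somewhere in $[a,b]$. Uniform continuity of $\psi_t'$ gives termination. Assumption {\bf(A)} gives $\psi_t'(b)\le Q(b-a)^\nu$, and the count follows from $\beta_t\ge L_0$. The bound on $\xi_t$ follows from the stopping test, and it is immediate if $\tau_t=0$.

For the random rule put $c=s_t-\gamma>0$. Then $\tau_t$ has density $c\tau^{c-1}$, so the expectation of $\xi_t$ given the past is
\[
c\int_0^1\frac{d}{d\tau}\Bigl[\tau^c\bigl(\psi_t(\tau)-\psi_t(1)\bigr)\Bigr]d\tau=0.\qedhere
\]
\end{proof}

\subsection{Iteration-complexity under star-convexity}

We first bound the adaptive parameter.

\begin{lemma}\label{le:beta}
For all $t\ge1$, $\ \beta_t\le L_0+Hs_t^{2-\nu}(t/R^2)^{(1-\nu)/2}$.
\end{lemma}
\begin{proof}
Put $B_t=Hs_t^{2-\nu}$, which increases with $t$. If $\beta_{t+1}>\beta_t$, then Step~3 and \eqref{eq:descent} give
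\[
0<(\beta_{t+1}-\beta_t)R^2=E_t-\frac{\beta_{t+1}}2d_t^2\le\frac{B_t}{1+\nu}d_t^{1+\nu}-\frac{\beta_{t+1}}2d_t^2 .
\]
For $\nu=1$ this forces $\beta_{t+1}<B_t$, and the claim follows. For $\nu<1$ put $\alpha=2/(1-\nu)$. The maximum of the right-hand side over $d_t\ge0$ is at most $B_t^\alpha\beta_{t+1}^{1-\alpha}/\alpha$. Hence
\[
\beta_{t+1}^\alpha-\beta_t^\alpha\le\alpha\beta_{t+1}^{\alpha-1}(\beta_{t+1}-\beta_t)\le B_t^\alpha/R^2 .
\]
Summing and taking the power $1/\alpha$ completes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
Assume {\bf(A)} and {\bf(B)}, and let $k\ge1$. Let $T$ be the number of iterations that Algorithm~\ref{alg} completes within $k$ LO calls, and let $\hat y$ be whichever of $y^0,y^T$ has the smaller value. Put
\[
\varepsilon_k:=\min\Bigl\{2Q,\ 640\Bigl(\frac{L_0D^2}{\gamma^2k}+\frac{(D/R)^{1-\nu}\,Q}{\gamma^{1+\nu}k^{(1+3\nu)/4}}\Bigr)\Bigr\}.
\]
Then $T\le\sqrt{3k}$. The following bounds hold deterministically for the bisection stepsize, and in expectation for the random stepsize.
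\begin{itemize}
\item[(i)] $f(\hat y)-f^*\le\varepsilon_k$.
\item[(ii)] Let $\nu>0$. From $u^0=\hat y$, take $k$ further steps $u^{j+1}=u^j+\lambda_j(p(u^j)-u^j)$, where $\lambda_j$ is the largest of $1,\frac12,\frac14,\dots$ such that $f(u^{j+1})\le f(u^j)-\lambda_j|\omega(u^j)|/2$. Then
\[
\min_{0\le j<k}|\omega(u^j)|\le4Q\Bigl(\frac{\varepsilon_k}{Qk}\Bigr)^{\nu/(1+\nu)} .
\]
\end{itemize}
If $R=D$ and $L_0\le HD^{\nu-1}$, then $\varepsilon_k\le1280\,Q\,\cE_k$.
\end{theorem}
\begin{proof}
The first $T$ iterations use $1+2\sum_{t<T}m_t$ calls. Since $m_t\ge1+t/3$, we get $k\ge T^2/3$. Since $m_t\le2s_t/\gamma$ and $\gamma(T+1)\le3s_T$, the maximality of $T$ gives
\begin{equation}\label{eq:budget}
k\le2\sum_{t\le T}m_t\le12s_T^2/\gamma^2 .
\end{equation}
Write $h_t=f(y^t)-f^*$. Two applications of \eqref{eq:descent} and the definition of $p$ give
\[
f(y^0)\le f(v^0)+\ip{\nabla f(v^0)}{x^*-v^0}+Q\le f^*+2Q .
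\]
If $T=0$, then \eqref{eq:budget} gives $\gamma^{1+\nu}k^{(1+3\nu)/4}\le12$. Thus $\varepsilon_k=2Q$ and (i) holds.

Let $T\ge1$. By the definition of $E_t$, and by \eqref{eq:quasar} at $x^t$,
\begin{align*}
s_th_{t+1}&=s_t(f(x^t)-f^*)+\ip{g^t}{z^{t+1}-z^t}+E_t/s_t^2\\
&\le(s_t-\gamma)h_t+\xi_t+\ip{g^t}{z^{t+1}-x^*}+E_t/s_t^2 .
\end{align*}
Put $\rho_t=\|z^t-x^*\|$. Lemma~\ref{le:inner} with $u=x^*$ gives
\[
s_t^2\ip{g^t}{z^{t+1}-x^*}\le\frac{\beta_t}2(\rho_t^2-\rho_{t+1}^2-d_t^2)+\frac{5\gamma\beta_tD^2}{s_t}.
\]
Step~3 gives $E_t-\beta_td_t^2/2\le\frac32D^2(\beta_{t+1}-\beta_t)$. Also $s_t^2(s_t-\gamma)\le(s_t-\gamma/3)^3=s_{t-1}^3$, where $s_{-1}=1-\gamma/3$. Combining these inequalities,
\[
s_t^3h_{t+1}\le s_{t-1}^3h_t+s_t^2\xi_t+\frac{\beta_t}2(\rho_t^2-\rho_{t+1}^2)+\frac32D^2(\beta_{t+1}-\beta_t)+\frac{5\gamma\beta_tD^2}{s_t}.
\]
We sum over $t<T$. Since $\beta_t$ is nondecreasing and $\rho_t\le D$,
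\begin{equation}\label{eq:sum}
s_{T-1}^3h_T\le h_0+2\beta_TD^2+5\gamma D^2\sum_{t<T}\frac{\beta_t}{s_t}+\sum_{t<T}s_t^2\xi_t .
\end{equation}
The numbers $T$ and $\Lambda:=L_0+Hs_T^{1-\nu}(T/R^2)^{(1-\nu)/2}$ are not random. We have $h_0\le2Q\le2\Lambda D^2$, and Lemma~\ref{le:beta} gives $\beta_t\le s_t\Lambda$ for $t\le T$. By Lemma~\ref{le:step}, the last sum in \eqref{eq:sum} is at most $\gamma T\Lambda D^2$ for the bisection, and has mean zero for the random rule. As $\gamma T\le3s_T$, the right-hand side of \eqref{eq:sum}, or its mean, is at most $22s_T\Lambda D^2$. Since $s_T\le\frac43s_{T-1}$, it follows that $h_T$, or its mean, is at most
\[
\frac{53\Lambda D^2}{s_T^2}\le53D^2\Bigl(\frac{L_0}{s_T^2}+\frac{HR^{\nu-1}(3/\gamma)^{(1-\nu)/2}}{s_T^{(1+3\nu)/2}}\Bigr).
\]
Now \eqref{eq:budget} and $3^{(1-\nu)/2}12^{(1+3\nu)/4}\le12$ give (i).

For (ii), put $\Delta=f(\hat y)-f^*\le2Q$ and $w=\min_{j<k}|\omega(u^j)|$; we may assume $w>0$. By \eqref{eq:descent}, the test in (ii) accepts every $\lambda\le1$ with $Q\lambda^\nu\le w/2$. Hence
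\[
\Delta\ge\frac{kw}2\min\Bigl\{1,\ \frac12\Bigl(\frac w{2Q}\Bigr)^{1/\nu}\Bigr\}.
\]
Thus $w\le2\Delta/k$ or $w\le(2Q)^{1/(1+\nu)}(4\Delta/k)^{\nu/(1+\nu)}$. Since $\Delta/k\le2Q$, in both cases $w\le4Q(\Delta/(Qk))^{\nu/(1+\nu)}$. Part (ii) follows from (i), with Jensen's inequality in the random case.

The last assertion is clear if $\cE_k=1$. If $\cE_k<1$, then $\cE_k\ge(\gamma^2k)^{-(1+3\nu)/4}$. This implies $\gamma^2k>1$, and hence $1/(\gamma^2k)\le\cE_k$.
\end{proof}

For $\nu=\gamma=1$ both bounds are $\mathcal O((H+L_0)D^2/k)$, as in \cite[Theorem~5.5]{DFU}, though with larger numerical constants. With the random stepsize, part (i) uses at most $1+\sqrt{3k}$ gradients.

\begin{remark}
Part (i) with the random stepsize extends to nondifferentiable functions. Let $f$ be star-convex in $\cC$, and $G$-Lipschitz and Clarke regular near $\cC$. Replace $\nabla f$ by a Borel selection $g$ of the subdifferential. Regularity gives $\ip{g(x)}d\le f'(x;d)$ for all $d$. This yields \eqref{eq:quasar} with $\gamma=1$. It also shows that the derivative of $f$ along a segment with direction $d$ equals $\ip gd$ wherever it exists. Hence \eqref{eq:descent} holds with $\nu=0$ and $H=2G$, and $\mathbb E\,\xi_t=0$. These are the only properties of $f$ used above, so the expected error is $\mathcal O(k^{-1/4})$.
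\end{remark}

\subsection{Iteration-complexity of the duality gap under convexity}

For comparison, we show that under convexity the gap can be reduced as fast as the objective error. The use of shrinking scales is analogous to recursive regularization \cite{AZ}.

\begin{proposition}\label{pr:convex}
Let $f$ be convex and satisfy {\bf(A)} with $\nu>0$. There is a deterministic Frank--Wolfe-type method that uses at most $c_\nu k$ LO calls and returns $x$ with $|\omega(x)|\le c_\nu Qk^{-(1+3\nu)/4}$, where $c_\nu$ depends only on $\nu$.
\end{proposition}
\begin{proof}
For $x\in\cC$ and $\lambda\in[0,1]$, let $m_x(\lambda)$ be the minimum of $f$ on $\cC(x,\lambda):=(1-\lambda)x+\lambda\cC$. The function $m_x$ is convex and nonincreasing. For $\lambda>0$ put $W(x,\lambda)=(f(x)-m_x(\lambda))/\lambda$. By \eqref{eq:descent}, $|\omega(x)|\le W(x,\lambda)+Q\lambda^\nu$.

Let $\lambda_j=2^{-j}$, $k_j=\lceil2^{-j\nu/2}k\rceil$ and $x^0=v^0$. An LO call for $\cC(x^j,\lambda_j)$ is one LO call for $\cC$. Run Algorithm~\ref{alg} on this set from $x^j$, with bisection, $\gamma=1$, $R=\lambda_jD$, $L_0=HR^{\nu-1}$ and $k_j$ calls. By Theorem~\ref{th:upper}, its output $x^{j+1}$ satisfies
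\[
e_j:=f(x^{j+1})-m_{x^j}(\lambda_j)\le1280\,Q\lambda_j^{1+\nu}k_j^{-(1+3\nu)/4}\le1280\,Q\lambda_j2^{-j\nu/2}k^{-(1+3\nu)/4}.
\]
With $\mu=\lambda_j+\lambda_{j+1}(1-\lambda_j)$ we have $\cC(x^{j+1},\lambda_{j+1})\subset\cC(x^j,\mu)$. Convexity of $m_{x^j}$ gives $m_{x^j}(\mu)\ge m_{x^j}(\lambda_j)-(\mu-\lambda_j)W(x^j,\lambda_j)$. Therefore
\[
W(x^{j+1},\lambda_{j+1})\le(1-\lambda_j)W(x^j,\lambda_j)+2e_j/\lambda_j .
\]
As $\lambda_0=1$, we get $W(x^J,\lambda_J)\le2560\,Qk^{-(1+3\nu)/4}/(1-2^{-\nu/2})$ for all $J\ge1$. Take $J=1+\lceil\nu^{-1}\log_2k\rceil$ and $x=x^J$. Then $\lambda_J^\nu\le1/k$, and the number of calls is at most $J+k/(1-2^{-\nu/2})$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

An \emph{instance} consists of $f$, $\cC$, the starting point and the LO oracle. This section proves that both rates in Theorem~\ref{th:upper} are optimal.

\begin{theorem}\label{th:lower}
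Let $k\ge1$, $\nu\in[0,1]$, $\gamma\in(0,1]$ and $H,D>0$. For each statement below there is a dimension $n$ with the following property. For every Frank--Wolfe-type method, some instance in $\R^n$ satisfies {\bf(A)}, {\bf(B)} and $\diam(\cC)\le D$, and makes the statement true with probability at least $1/2$.
\begin{itemize}
\item[(i)] Every $x\in P_k$ satisfies $f(x)-f^*\ge2^{-23}Q\,\cE_k$.
\item[(ii)] (For $\nu>0$.) Every $x\in P_k$ satisfies
\[
|\omega(x)|\ge c_\nu' Q\Bigl(\frac{\min\{\cE_k,k^{-\nu}\}}{k}\Bigr)^{\nu/(1+\nu)},
\]
where $c_\nu'>0$ depends only on $\nu$.
\end{itemize}
For $\gamma=1$ the instances are star-convex.
\end{theorem}

Part (i) matches Theorem~\ref{th:upper}(i) up to an absolute constant, for all values of the parameters. Part (ii) matches Theorem~\ref{th:upper}(ii), up to a factor depending on $\nu$, whenever $\cE_k\le k^{-\nu}$. This holds for all $k$ if $\gamma=1$, and for $k\ge\gamma^{-4(1+\nu)/(1-\nu)}$ if $\nu<1$. The optimal gap is then of order
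\[
Q\,\gamma^{-\nu}\,k^{-\nu(5+3\nu)/(4+4\nu)}.
\]
For $\nu=1$ and $k\ge\gamma^{-2}$, the same order follows from (i) and $|\omega(x)|\ge\gamma(f(x)-f^*)$.

Both constructions use the function $\varphi$ that equals $0$ for $s\le0$, equals $3s^2-2s^3$ on $[0,1]$, and equals $1$ for $s\ge1$. Its derivative is $6$-Lipschitz with values in $[0,3/2]$, and
\begin{equation}\label{eq:phi}
s\varphi'(s)\ge\varphi(s)\quad(s\le3/4),\qquad s\varphi'(s)\ge1/4\quad(1/4\le s\le3/4).
\end{equation}

\subsection{Lower bound for the objective error}

The first construction has $2N$ stages. The next stage stays hidden as long as the method has collected at most $N$ extreme points of the current one.

\begin{lemma}\label{le:value}
There are a number $\varepsilon\ge2^{-19}\cE_k$ and a finite family of instances $(f_\sigma,\cC_\sigma)$ in a common space, with $v^0=0$, such that:
\begin{itemize}
\item[(a)] $\diam(\cC_\sigma)\le3$, $f_\sigma^*=0$, $\|\nabla f_\sigma\|\le64\varepsilon^{\nu/(1+\nu)}$, and {\bf(A)}, {\bf(B)} hold with $H=1$. If $\gamma=1$, then $f_\sigma$ is convex.
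\item[(b)] For every Frank--Wolfe-type method and uniformly random $\sigma$, with probability at least $3/4$ we have $f_\sigma\ge\varepsilon$ on $P_k$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The set.} Put
\[
N=\lceil\max\{\sqrt k,1/\gamma\}\rceil,\qquad r=\frac1{128\gamma N}\le\frac1{128},\qquad\eta=\frac r{8N^{3/2}},
\]
and take an integer $m\ge\max\{N/r^2,\,4k(2N\eta^{-2}+1)\}$. Let $\Omega=[m]^{2N+1}$, and write points as $x=(x',x'')\in\R^{[2N]\times[m]}\times\R^\Omega$. For $\sigma\in[m]^{2N}$ and $i\in[2N]$, let $e_i$ be the unit vector of the first factor with index $(i,\sigma_i)$, and put
\[
c_i=N^{-1/2}(e_1+\dots+e_i),\qquad A_i=\{\alpha\in\Omega:\ \alpha_1=\sigma_1,\dots,\alpha_i=\sigma_i\}.
\]
Let $\mathbf 1_\alpha$ denote the unit vectors of the second factor. Define
\[
V_0=\{0\},\qquad V_i=\{(c_i+b,\mathbf 1_\alpha):\ \|b\|\le(2N-i)\eta,\ \alpha\in A_i\},\qquad\cC_\sigma=\conv\bigcup_{i=0}^{2N}V_i .
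\]
All the radii are at most $r/(4\sqrt N)$, so $\diam(\cC_\sigma)\le3$.

Given $w=(w',w'')$, the oracle selects the first $l$ for which $V_l$ contains a minimizer. If $l=0$ it returns $0$. Otherwise it returns $(c_l-(2N-l)\eta w'/\|w'\|,\mathbf 1_\alpha)$, where $0/0=0$ and $\alpha$ is the lexicographically first minimizer of $w''_\alpha$ on $A_l$.

\emph{The function.} Put $a_0=0$, $a_l(x)=1-\sqrt N\ip{e_l}{x'}$ and $b_l(x)=\sqrt N\|(x''_\alpha)_{\alpha\in A_l}\|$. For $l\in[2N]$ and $0\le j\le l$, the function
\[
F_{jl}=a_l+b_l-a_j-r(l-j+1)
\]
is convex and $2\sqrt N$-Lipschitz. Let $F_i$ be the maximum of $0$ and all $F_{jl}$ with $l\le i$. Let $M_i\ge0$ be its Moreau envelope with $\mu=r/(16N)$, so that $F_i-r/8\le M_i\le F_i$. Put $\kappa=4r$ if $\gamma\le1/2$ and $\kappa=0$ otherwise, and define
\[
\hat f_i=M_i+\kappa\sum_{l=1}^i\varphi(2a_l)+\kappa(2N-i).
\]
This function depends only on $\sigma_1,\dots,\sigma_i$. Write $\hat f=\hat f_{2N}=M+S$, where $M=M_{2N}$. Finally, set
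\[
H_0=2048\gamma^\nu N^{(1+3\nu)/2}+1/\gamma,\qquad f_\sigma=\hat f/H_0,\qquad\varepsilon=1/(32\gamma H_0).
\]
Since $\gamma^{1+\nu}N^{(1+3\nu)/2}\le4/\cE_k$, we have $\varepsilon\ge\cE_k/(32\cdot8193)\ge2^{-19}\cE_k$.

\emph{Proof of (a).} The map $\nabla M$ is bounded by $2\sqrt N$ and is $2048\gamma N^2$-Lipschitz. The map $\nabla S$ is bounded by $3\sqrt2\kappa N\le1/(2\gamma)$ and is Lipschitz with constant $24\kappa N\le1/\gamma$. Hence $\nabla\hat f$ is $\nu$-H\"older with constant $H_0$, and
\[
\varepsilon^{-\nu}\|\nabla f_\sigma\|^{1+\nu}\le(32\gamma)^\nu(2\sqrt N+1/\gamma)^{1+\nu}/H_0\le64 .
\]
Let $x^*$ be the average of the $m$ points of $V_{2N}$. Then $a_l(x^*)=0$ and $b_l(x^*)=\sqrt{N/m}\le r$, so $\hat f(x^*)=0=\min\hat f$. If $\gamma>1/2$, then $\hat f$ is convex and {\bf(B)} holds.

Let $\gamma\le1/2$ and fix $x$. As $M$ is convex and the $a_l$ are affine,
\[
\ip{\nabla\hat f(x)}{x-x^*}\ge M+Z,\qquad Z:=\kappa\sum_l2a_l\,\varphi'(2a_l)\ge0 .
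\]
If all $a_l\le3/8$, then $Z\ge S$ by \eqref{eq:phi}, which gives \eqref{eq:quasar}. Otherwise, let $l$ be the first index with $a_l>3/8$, and let $j\ge0$ be the last index before $l$ with $a_j\le1/8$. By \eqref{eq:phi}, each index strictly between $j$ and $l$ contributes at least $r$ to $Z$. Also $M\ge F_{jl}-r\ge1/4-r(l-j+2)$. Thus $M+Z\ge1/4-3r\ge1/8$. Since $S\le2N\kappa=1/(16\gamma)$, we get $\gamma(M+S)\le M/2+1/16\le M+Z$. This proves {\bf(B)}.

\emph{Proof of (b).} Fix the seed. Divide the $k\le N^2$ calls into consecutive phases of $N$ calls, the last of which may be shorter. Consider an auxiliary run in which, before each call of phase $i$, the method is shown $\hat f_i/H_0$ in place of $f_\sigma$, and the call is answered using only $V_0,\dots,V_i$. On inconsistent data the method may be defined arbitrarily. The directions and answers of phase $i$ depend only on $\sigma_1,\dots,\sigma_i$.

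Say that a call of phase $i$ is \emph{bad} if $|\ip{w'}{e_l}|>\eta\|w'\|$ for some $l>i$, or if its answer has index $\alpha\in A_{i+1}$. At most $\eta^{-2}$ coordinates of $w'$ exceed $\eta\|w'\|$ in absolute value. So a call is bad with probability at most $(2N\eta^{-2}+1)/m$, and with probability at least $3/4$ no call is bad. We show that on this event the auxiliary run is the true run.

For a direction $w$ of phase $i$ and for $l>i$, the inclusion $A_l\subset A_i$ gives
\[
\min_{V_l}\ip w\cdot-\min_{V_i}\ip w\cdot\ge\ip{w'}{c_l-c_i}+(l-i)\eta\|w'\|\ge0 .
\]
Hence the true oracle gives the same answer.

Next, let $x$ be a convex combination of $0$ and the answers of phases $1,\dots,i$. Since no call is bad,
\begin{equation}\label{eq:future}
|a_l(x)-1|\le r/4,\qquad b_l(x)=0\qquad(l>i).
\end{equation}
At most $N$ of these answers come from $V_i$; let $\lambda$ be their total weight in $x$. Then $a_i(x)\ge1-\lambda-r/4$. Moreover, $x''\ge0$ has mass at least $\lambda$ on at most $N$ indices of $A_i$, so $b_i(x)\ge\lambda$. Thus $a_i(x)+b_i(x)\ge1-r/4$. For $l>i$, this and \eqref{eq:future} give
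\[
F_{jl}(x)\le F_{ji}(x)-r/2\quad(j\le i),\qquad F_{jl}(x)\le-r/2\quad(j>i).
\]
Consequently $F_{2N}=F_i$ on the closed ball of radius $r/(8\sqrt N)$ about $x$. By Proposition~\ref{pr:moreau}, this ball contains the minimizer defining $M_i(x)$. Since $F_{2N}\ge F_i$ everywhere, the same point is the minimizer defining $M(x)$. So $M$ and $M_i$ have the same value and gradient at $x$. By \eqref{eq:future}, $\varphi(2a_l)=1$ near $x$ for $l>i$. Thus $\hat f$ and $\hat f_i$ also have the same value and gradient at $x$, and the two runs coincide by induction.

Finally, \eqref{eq:future} holds on $P_k$ for all $l>N$. If $\gamma\le1/2$, it gives $S\ge\kappa N=1/(32\gamma)$. If $\gamma>1/2$, it gives $M\ge F_{0,N+1}-r/8\ge1-4rN\ge1/(32\gamma)$. In both cases $f_\sigma\ge\varepsilon$ on $P_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
By averaging, for some fixed $\sigma$ the event in Lemma~\ref{le:value}(b) has probability at least $3/4$ over the seed. To obtain the prescribed constants, use the family rescaled to the sets $(D/4)\cC_\sigma$ and the functions $H(D/4)^{1+\nu}f_\sigma(4x/D)$. Rescaling multiplies errors and gaps by $H(D/4)^{1+\nu}\ge Q/16$.
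\end{proof}

\subsection{Lower bound for the duality gap}

The proof of Theorem~\ref{th:upper}(ii) spreads an error $\varepsilon_k$ over $k$ descent steps. The next function forces a method to take that many steps. Its coordinates are the nodes of a binary tree. Each node activates at most one of its two subtrees, and this keeps the H\"older constant bounded.

\begin{lemma}\label{le:chain}
For each $\nu\in(0,1]$ there is $K_\nu$ with the following property. For every $k\ge1$ there are finite sets $\emptyset=S_0\subset S_1\subset\dots\subset S_{k+1}\subset I$, a point $u^*\in\R^I_+$ with $\|u^*\|_1\le8k$, and a $C^1$ function $g:\R^I\to\R$ such that, on $\R^I_+$:
\begin{itemize}
\item[(a)] $0\le g\le8k$, $\ \nabla g\le0$ coordinatewise, and $\ip{\nabla g(u)}{u-u^*}\ge0$;
\item[(b)] $\nabla g$ is $\nu$-H\"older with constant $K_\nu$, and $\|\nabla g\|\le K_\nu k^{\nu/(1+\nu)}$;
\item[(c)] if $\supp u\subset S_i$ with $i\le k$, then $\supp\nabla g(u)\subset S_{i+1}$ and $\|\nabla g(u)\|_\infty\ge1/5$.
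\end{itemize}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $R_0=1$, and for $j\ge1$ put
\[
\delta_j=(j+10)^{-2},\qquad\theta_j=\delta_j2^j,\qquad\ell_j=\delta_j^22^j,\qquad R_j=2R_{j-1}+4\ell_j .
\]
Then $\sum_j\delta_j\le1/10$, $\ 2^j\le R_j\le2^{j+1}$, and $\theta_{j+1}\ge\theta_j+\ell_j$. Let $\zeta(t)=7/2-t$ for $t\le3$ and $\zeta(t)=(4-t)_+^2/2$ for $t\ge3$. Writing $t=w/\ell_j$, define
\begin{align*}
\Phi_j(a,w,b)={}&\bigl(1-\varphi(t-1)\bigr)a+\bigl(1-\varphi(t-2)\bigr)R_{j-1}+\varphi(t-2)\,b\\
&+\ell_j\Bigl[\zeta(t)-\tfrac12(1-t)_+^2\,\varphi(a/\theta_j-1)\Bigr].
\end{align*}
Start with the function $g_0(w)=(1-w)_+^2$ of one variable and with $u_0^*=1$. Recursively set
\[
g_j(u',w,u'')=\Phi_j\bigl(g_{j-1}(u'),w,g_{j-1}(u'')\bigr),\qquad u_j^*=(u_{j-1}^*,4\ell_j,u_{j-1}^*).
\]
We call $u'$ and $u''$ the left and right blocks, and write $a=g_{j-1}(u')$ and $b=g_{j-1}(u'')$. Note that $\|u_j^*\|_1=R_j$. We shall take $g=g_d$ and $u^*=u_d^*$, where $2k\le2^d<4k$, so that $R_d\le8k$.

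\emph{Proof of (a).} On the box $B_j=[0,R_{j-1}]\times[0,\infty)\times[0,R_{j-1}]$, the square bracket lies in $[0,7/2]$. Hence $b\le\Phi_j\le R_j$, and by induction $0\le g_j\le R_j$ on the orthant. The derivatives are
\begin{align*}
\partial_a\Phi_j&=1-\varphi(t-1)-\tfrac12\delta_j(1-t)_+^2\,\varphi'(a/\theta_j-1),\qquad\partial_b\Phi_j=\varphi(t-2),\\
\partial_w\Phi_j&=-\frac{\varphi'(t-1)a+\varphi'(t-2)(R_{j-1}-b)}{\ell_j}+\zeta'(t)+(1-t)_+\,\varphi(a/\theta_j-1).
\end{align*}
Therefore, on $B_j$,
\begin{equation}\label{eq:weights}
\partial_a\Phi_j\ge0,\qquad\partial_b\Phi_j\ge0,\qquad\partial_a\Phi_j+\partial_b\Phi_j\le1 .
\end{equation}
Also $\partial_w\Phi_j\le0$, with equality for $w\ge4\ell_j$. By induction, every partial derivative of $g_j$ is nonpositive, and it vanishes when the corresponding coordinate is at least that of $u_j^*$. This proves (a).

\emph{Proof of (b).} By the formulas above, there is an absolute constant $K$ such that, on $B_j$, the map $\nabla\Phi_j$ is bounded by $Kj^4$ and is $Kj^82^{-j}$-Lipschitz. The dominant terms are $R_{j-1}/\ell_j\le\delta_j^{-2}$ and $R_{j-1}/\ell_j^2\le\delta_j^{-4}2^{-j}$. So $\nabla\Phi_j$ is $\nu$-H\"older with constant $2Kj^82^{-j\nu}$.

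By \eqref{eq:weights} and induction, $\|\nabla g_j\|\le\Lambda_j:=2+K\sum_{i\le j}i^4$. This grows polynomially in $j$, which gives the bound on $\|\nabla g\|$.

Let $\Psi(u',w,u'')=(a,w,b)$, and let $J$ be its Jacobian. The rows of $J$ are orthogonal, so $\|J\|\le\Lambda_{j-1}$. For $u,v$ in the orthant,
\[
\nabla g_j(u)-\nabla g_j(v)=(J(u)-J(v))^{\mathsf T}\nabla\Phi_j(\Psi(u))+J(v)^{\mathsf T}\bigl(\nabla\Phi_j(\Psi(u))-\nabla\Phi_j(\Psi(v))\bigr).
\]
The middle row of $J$ is constant. By \eqref{eq:weights}, the least H\"older constants $\Gamma_j$ of $\nabla g_j$ therefore satisfy
\[
\Gamma_0\le2,\qquad\Gamma_j\le\Gamma_{j-1}+2Kj^82^{-j\nu}\Lambda_{j-1}^{1+\nu}.
\]
The increments are summable because $\nu>0$. This proves (b).

\emph{A lower bound on the gradient.} We claim that
\begin{equation}\label{eq:steep}
g_j(u)\ge\theta_{j+1}\quad\Longrightarrow\quad\|\nabla g_j(u)\|_\infty\ge\frac14\prod_{i=1}^j(1-\delta_i)\ge\frac15 .
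\end{equation}
For $j=0$ this follows from $|g_0'|=2\sqrt{g_0}$ and $\theta_1=2/121$. For $j\ge1$ there are three cases.
\begin{itemize}
\item If $1\le t\le3$, or if $t\le1$ and $a\le\theta_j$, then $\partial_w\Phi_j\le-1$.
\item If $t\le1$ and $a>\theta_j$, then $\partial_a\Phi_j\ge1-\delta_j$, and the induction hypothesis applies to the left block.
\item If $t\ge3$, then $\partial_b\Phi_j=1$ and $b=g_j(u)-\ell_j\zeta(t)\ge\theta_j$, so it applies to the right block.
\end{itemize}

\emph{Proof of (c).} We construct integers $n_j$ with $2^j(1-2\sum_{i\le j}\delta_i)\le n_j\le2^j$, and coordinate sets $\emptyset=S^j_0\subset\dots\subset S^j_{n_j}$, such that $\supp u\subset S_i^j$ implies
\begin{equation}\label{eq:chain}
g_j(u)\ge n_j-i,\qquad\text{and}\qquad\supp\nabla g_j(u)\subset S^j_{i+1}\ \text{ if }i<n_j .
\end{equation}
For $j=0$, take $n_0=1$ and let $S^0_1$ consist of the only coordinate. For $j\ge1$, put $i_0=n_{j-1}-\lceil2\theta_j\rceil$. This is nonnegative since $n_{j-1}\ge\frac452^{j-1}\ge2\theta_j$. Put $n_j=i_0+1+n_{j-1}$. Then $2n_{j-1}-2\theta_j\le n_j\le2n_{j-1}$, which gives the stated bounds on $n_j$.

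For $i\le i_0$, let $S^j_i$ be the copy of $S_i^{j-1}$ in the left block. If $\supp u\subset S^j_i$, then $w=0$ and $a\ge n_{j-1}-i\ge2\theta_j$. Hence $\partial_w\Phi_j=\partial_b\Phi_j=0$, and the gradient is supported in the left copy of $S^{j-1}_{i+1}$. Also $g_j(u)\ge a+R_{j-1}\ge2n_{j-1}-i\ge n_j-i$.

For $i=i_0+1+i'$ with $0\le i'\le n_{j-1}$, let $S_i^j$ consist of the whole left block, the coordinate $w$, and the right copy of $S^{j-1}_{i'}$. Then \eqref{eq:chain} follows from $g_j\ge b$ and the induction hypothesis for the right block. This completes the construction.

Take $S_i=S_i^d$. Since $n_d-k\ge\frac3{10}2^d\ge\theta_{d+1}>0$, part (c) follows from \eqref{eq:chain} and \eqref{eq:steep}.
\end{proof}

We now add a small copy of $g$ to $f_\sigma$. A truncation at a level that the method does not reach restores quasar-convexity.

\begin{proof}[Proof of Theorem~\ref{th:lower}(ii)]
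\emph{The instance.} Take $f_\sigma,\cC_\sigma,\varepsilon$ and $x^*$ from Lemma~\ref{le:value}, and $g,u^*$ from Lemma~\ref{le:chain}. Put
\[
\rho=\min\Bigl\{\Bigl(\frac\varepsilon{32k}\Bigr)^{1/(1+\nu)},\ \frac1{16k}\Bigr\},\qquad
\Sigma=\{u\in\R_+^{I\times[4k]}:\ \|u\|_1\le1\}.
\]
For $\pi\in[4k]^I$, write $u_\pi=(u_{(a,\pi_a)})_{a\in I}$ and $g_\pi(u)=\rho^{1+\nu}g(u_\pi/\rho)$. Define $\bar u$ by $\bar u_\pi=\rho u^*$, with all other coordinates zero. Then $\|\bar u\|_1\le1/2$, and on $\Sigma$,
\begin{equation}\label{eq:gpi}
0\le g_\pi\le\varepsilon/4,\qquad\ip{\nabla g_\pi(u)}{u-\bar u}\ge0 .
\end{equation}
Let $\cC=\cC_\sigma\times\Sigma$, which has diameter at most $4$, and start at the origin. The oracle acts on the two factors separately. On $\Sigma$ it returns the first minimizing vertex in a fixed order.

Let $\chi$ be the convex $C^1$ function that vanishes on $(-\infty,\varepsilon/4]$, and whose derivative rises linearly from $0$ to $1$ on $[\varepsilon/4,\varepsilon/2]$ and equals $1$ afterwards. Put
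\[
z=(x,u),\qquad z^*=(x^*,\bar u),\qquad h(z)=f_\sigma(x)+g_\pi(u),\qquad\tilde f=\chi\circ h .
\]
Then $\tilde f\ge0=\tilde f(z^*)$. By \eqref{eq:gpi} and the convexity of $\chi$,
\begin{equation}\label{eq:trunc}
\ip{\nabla\tilde f(z)}{z-z^*}\ge\gamma\chi'(h)f_\sigma(x)\ge\gamma\chi'(h)(h-\varepsilon/4)\ge\gamma\tilde f(z).
\end{equation}
On $\cC$, the map $\nabla h$ is $\nu$-H\"older with constant $1+K_\nu$. As $\rho^{1+\nu}k\le\varepsilon$, it is bounded by $G=(64+K_\nu)\varepsilon^{\nu/(1+\nu)}$. Also $\chi'$ is $\nu$-H\"older with constant $(4/\varepsilon)^\nu$. So $\nabla\tilde f$ is $\nu$-H\"older with constant
\[
1+K_\nu+(4/\varepsilon)^\nu G^{1+\nu}=:K_\nu',
\]
which depends only on $\nu$.

To make the minimizer unique, let
\[
f(z)=\tilde f(z)+\eta'\,\|z-z^*\|^2\bigl(1-\varphi(2h(z)/\varepsilon-1)\bigr),\qquad\eta'>0 .
\]
Where $h\le\varepsilon/2$, the added term and its gradient are those of $\eta'\|z-z^*\|^2$, so \eqref{eq:quasar} is preserved. Where $h\ge\varepsilon/2$, we have $\tilde f=h-3\varepsilon/8$, so \eqref{eq:trunc} holds with slack $\gamma\varepsilon/8$. By compactness, for small $\eta'$ the function $f$ satisfies {\bf(B)}, and {\bf(A)} with constant $K_\nu'+1$. Its only minimizer on $\cC$ is $z^*$, so for $\gamma=1$ it is star-convex by Proposition~\ref{pr:equiv}. Where $h\ge\varepsilon$, we have $f=\tilde f$ and $\nabla f=\nabla\tilde f=\nabla h$.

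\emph{The run.} Draw $\sigma$ and $\pi$ independently and uniformly, and first run the method on $\tilde f$. For fixed $\pi$, the first components of its calls form a Frank--Wolfe-type method for $(f_\sigma,\cC_\sigma)$. By Lemma~\ref{le:value}, with probability at least $3/4$,
\begin{equation}\label{eq:ev1}
f_\sigma(x)\ge\varepsilon\qquad\text{for all }(x,u)\in P_k .
\end{equation}

Now fix $\sigma$ and the seed. Consider an auxiliary run in which, before call $j$, the data shown to the method are computed with $g$ and $\nabla g$ evaluated at $u_\pi/\rho$ with its coordinates outside $S_{j-1}$ set to zero. By Lemma~\ref{le:chain}(c), these data depend only on $(\pi_a)_{a\in S_j}$. The same is then true of the vertex of $\Sigma$ returned by call $j$. That vertex has an index $(a,\pi_a)$ with $a\notin S_j$ with probability at most $1/(4k)$. If this never happens, induction shows that $\supp u_\pi\subset S_j$ on $P_j$ and that the auxiliary run is the true one. Thus, with probability at least $3/4$,
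\begin{equation}\label{eq:ev2}
\supp u_\pi\subset S_k\qquad\text{for all }(x,u)\in P_k .
\end{equation}

For some fixed $(\sigma,\pi)$, both \eqref{eq:ev1} and \eqref{eq:ev2} hold with probability at least $1/2$ over the seed. On this event $h\ge\varepsilon$ on $P_k$, so the runs on $f$ and $\tilde f$ coincide. Let $z=(x,u)\in P_k$. Using $\nabla g_\pi\le0$, \eqref{eq:gpi} and Lemma~\ref{le:chain}(c), we obtain
\begin{align*}
|\omega(z)|\ge\max_{v\in\Sigma}\ip{\nabla g_\pi(u)}{u-v}
&=\ip{\nabla g_\pi(u)}{u}+\|\nabla g_\pi(u)\|_\infty\\
&\ge(1-\|\bar u\|_1)\,\|\nabla g_\pi(u)\|_\infty\ge\rho^\nu/10 .
\end{align*}
Since $\varepsilon\ge2^{-19}\cE_k$, we have $\rho^{1+\nu}\ge2^{-24}\min\{\cE_k,k^{-\nu}\}/k$. Dividing the functions by $K_\nu'+1$ and rescaling as in part (i) completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

The two $\mathcal O(1/k)$ bounds of \cite{DFU} are the common endpoint of two different families of optimal rates. For star-convex functions with $\nu$-H\"older gradient, the best rate of a Frank--Wolfe-type method is $k^{-(1+3\nu)/4}$ for the objective error and $k^{-\nu(5+3\nu)/(4+4\nu)}$ for the duality gap. For every $\nu\in(0,1)$, the second rate is strictly slower than what convexity allows. Our lower bounds use very large dimensions and do not exclude faster dimension-dependent rates. We also leave open the exact order of the gap when $\nu<1$ and $k<\gamma^{-4(1+\nu)/(1-\nu)}$, a range that is empty for star-convex functions.

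\begin{thebibliography}{99}\small

\bibitem{Aggarwal} V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{DFU} R.~D\'iaz Mill\'an, O.~P. Ferreira, and J.~Ugon. Frank--Wolfe algorithm for star-convex functions. arXiv:2507.17272, 2025.

\bibitem{Even} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. In \emph{NeurIPS}, 2021.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

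\bibitem{Ghadimi} S.~Ghadimi. Conditional gradient type methods for composite nonlinear and stochastic optimization. \emph{Math. Program.}, 173:431--464, 2019.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31:1--14, 2015.

\bibitem{HMR} M.~Hardt, T.~Ma, and B.~Recht. Gradient descent learns linear dynamical systems. \emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem{HSS} O.~Hinder, A.~Sidford, and N.~S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In \emph{COLT}, 2020.

\bibitem{ILH} M.~Ito, Z.~Lu, and C.~He. A parameter-free conditional gradient method for composite minimization under H\"older condition. arXiv:2305.18181, 2023.

\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem{KS} A.~Khademi and A.~Silveti-Falls. Adaptive conditional gradient descent. arXiv:2510.11440, 2025.

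\bibitem{Lan} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem{LZ} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.}, 26:1379--1409, 2016.

\bibitem{LLK} C.~Lezane, S.~Langer, and W.~M. Koolen. Accelerated mirror descent for non-Euclidean star-convex functions. arXiv:2405.18976, 2024.

\bibitem{MR} D.~Mart\'inez-Rubio. Smooth quasar-convex optimization with constraints. arXiv:2510.01943, 2025.

\bibitem{NKS} N.~Nandhan, A.~Khademi, and A.~Silveti-Falls. Boosted stochastic Frank--Wolfe for constrained nonconvex optimization. arXiv:2605.25255, 2026.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nes18} Y.~Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Math. Program.}, 171:311--330, 2018.

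\bibitem{NGGD} Y.~Nesterov, A.~Gasnikov, S.~Guminov, and P.~Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optim. Methods Softw.}, 36, 2021.

\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108:177--205, 2006.

\bibitem{OS} Y.~Ouyang and T.~Squires. Universal conditional gradient sliding for convex optimization. arXiv:2103.11026, 2021.

\bibitem{RKWAC} A.~Rodomanov, A.~Kavis, Y.~Wu, K.~Antonakopoulos, and V.~Cevher. Universal gradient methods for stochastic convex optimization. In \emph{ICML}, 2024.

\bibitem{Sinha} M.~Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

\bibitem{TJNO} K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. arXiv:2010.01848, 2020.

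\bibitem{WW} J.-K. Wang and A.~Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. arXiv:2302.07851, 2023.

\bibitem{WGKT} J.~Weibel, P.~Gaillard, W.~M. Koolen, and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

\bibitem{Zhao1} R.~Zhao. On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex H\"older smooth functions. arXiv:2609.34101, 2026.

\bibitem{Zhao2} R.~Zhao. An optimal first-order active-hull method for convex composite H\"older smooth optimization. arXiv:2611.10916, 2026.

\end{thebibliography}
\end{document}
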